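\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\title{The $L_1$-Distortion of Earth Mover's Distance\\ on $k$ Weighted Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering with $k$ clusters is often summarized by its \emph{signature},
the probability measure that gives each center the fraction of the data
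assigned to it. Signatures are compared by the earth mover's distance. We ask
how well this distance embeds into $L_1$ when only $k$ is bounded, and the
weights, coordinates and dimension are arbitrary. To our knowledge, the best
previous lower bound on the distortion was $\Omega(\log k)$.

We show that for the $\ell_1$ ground metric the answer is $\Theta(k)$. An
embedding with distortion $68k$, in every dimension, can be read off the Random
Thresholds tree of explainable clustering. Our main result is a lower bound of
$k/24$ for all embeddings, linear or not. It holds in dimension $d\ge 4^{k-1}$
and uses the weights $\frac12,\frac14,\frac18,\dots$.

We also show that, with unrestricted weights and coordinates, the distortion is
$\Omega(k^{1/5})$ already in the plane. In contrast, for each fixed
$\eps\in(0,1)$, the $(1-\eps)$-th power of the distance embeds with distortion
$O(\log^2 k)$ in every dimension.
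\end{abstract}

\section{Introduction}

One of the main uses of clustering is to compress a large data set into a few
weighted points. After running $k$-medians or $k$-means, we keep the centers
$x_1,\dots,x_k\in\RR^d$ and the fractions $w_1,\dots,w_k$ of the data that they
serve. Following Rubner, Tomasi and Guibas~\cite{RTG00}, we call the measure
$\sum_i w_i\delta_{x_i}$ a \emph{signature}. They proposed to compare two
signatures $\mu,\nu$ by the \emph{earth mover's distance}
\[
  W(\mu,\nu)=\min_{\pi}\sum_{x,y}\pi(x,y)\,\|x-y\|_1 ,
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We write $\cP_k^d$
for the set of probability measures on $\RR^d$ with at most $k$ atoms, equipped
with this metric.

Each evaluation of $W$ is a transportation problem, so a standard way to work
with many signatures is to replace them by vectors in $L_1$. A map $F$ into an
$L_1$ space has \emph{distortion at most $D$} if, after scaling,
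\begin{equation}\label{eq:distortion}
  W(\mu,\nu)\le\|F(\mu)-F(\nu)\|\le D\cdot W(\mu,\nu)
  \qquad\text{for all }\mu,\nu .
\end{equation}
Let $c_1(\cP_k^d)$ be the infimum of such $D$. Quadtree, wavelet and sliced
approximations of $W$ are all $L_1$ metrics, so this number limits all of them.

The classical upper bounds depend on the resolution of the ambient space. For
measures on the grid $[\Delta]^d$, Charikar~\cite{Cha02} and Indyk and
Thaper~\cite{IT03} obtained distortion $O(d\log\Delta)$. For $k$-point subsets
of that grid, Andoni, Indyk and Krauthgamer~\cite{AIK08} obtained
$O(\log k\log(d\Delta))$. Backurs and Indyk~\cite{BI14} sought bounds in terms
of $k$ alone. For $k$-point subsets of the plane they achieved $O(\log k)$, but
with target $\ell_{1-\eps}$ in place of $\ell_1$. The known lower bounds are
logarithmic as well. The construction of Khot and Naor~\cite{KN06} gives
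$\Omega(\log k)$ in high dimension, and Gartland and Ostrovskii~\cite{GO26}
recently proved $\Omega(\log k)$ in the plane.

These results suggest that signatures should embed into $L_1$ with distortion
polylogarithmic in $k$. We show that they do not, and that the worst case over
all dimensions is \emph{linear} in $k$.

Our starting point is the Random Thresholds algorithm for explainable
clustering, which separates $k$ centers by uniformly random axis-parallel cuts.
Gupta, Pittu, Svensson and Yuan~\cite{GPSY23} proved that its tree sends any
point to a center whose expected distance is at most $1+H_{k-1}$ times that of
the nearest center. This guarantee involves neither the dimension nor the
aspect ratio, and the cuts can be drawn before the centers are known. Hence one
sequence of cuts can serve all signatures at once.

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $k$ and $d$, we have $c_1(\cP_k^d)\le 68k$.
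\end{theorem}

In view of the harmonic bound of~\cite{GPSY23}, one might blame the factor $k$
on a loose analysis. Our main result says that no embedding improves on it by
more than a constant.

\begin{theorem}[Lower Bound]\label{thm:lower}
If $d\ge4^{k-1}$, then $c_1(\cP_k^d)\ge k/24$. This holds even for the subset
of $\cP_k^d$ consisting of the measures
\begin{equation}\label{eq:geometric}
  \sum_{i=1}^{k-1}2^{-i}\delta_{x_i}+2^{-(k-1)}\delta_{x_k},
  \qquad x_1,\dots,x_k\in\RR^d\text{ not necessarily distinct.}
\end{equation}
\end{theorem}

Thus $\sup_d c_1(\cP_k^d)=\Theta(k)$, which is exponentially larger than the
previous lower bound. The dimension in Theorem~\ref{thm:lower} is exponential
in $k$, so it is natural to ask what happens in fixed dimension. On the line,
the cumulative distribution function is an isometric embedding. One more
dimension already forces polynomial distortion.

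\begin{theorem}[Lower Bound in the Plane]\label{thm:plane}
We have $c_1(\cP_k^2)=\Omega(k^{1/5})$.
\end{theorem}

Any two normed planes are isomorphic within an absolute constant, so
Theorem~\ref{thm:plane} holds for every norm in every dimension $d\ge2$. We do
not know the right exponent in the plane, where our results leave the range
$[1/5,1]$.

Both lower bounds use real coordinates of unbounded aspect ratio, and they use
very unequal weights. The smallest weight is $2^{-(k-1)}$ in
Theorem~\ref{thm:lower}, and we place no lower limit on it in
Theorem~\ref{thm:plane}. So they are consistent with the upper bounds quoted
above, and they make no claim about equal weights. They also depend on
preserving the distance itself. By adapting the arguments
of~\cite{AIK08,BI14}, we show that the polynomial loss disappears for every
smaller power.

\begin{theorem}[Powers Below One]\label{thm:snow}
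For all $k\ge2$, $d\ge1$ and $\eps\in(0,1)$, the metric $W^{1-\eps}$ on
$\cP_k^d$ embeds into $L_1$ with distortion
$O\big(\eps^{-1}\log k\,\log(k/\eps)\big)$.
\end{theorem}

\subsection{Outline and Technical Overview}

\paragraph{Linear maps are not enough.}
Any four points $a,b,c,e$ of an $L_1$ space satisfy Hlawka's inequality,
\begin{equation}\label{eq:hlawka}
  \|a-b+c-e\|+\|a-c\|+\|b-e\|\le\|a-b\|+\|b-c\|+\|c-e\|+\|e-a\| .
\end{equation}
In words, the sides of a quadrilateral exceed its diagonals by at least the
norm of the \emph{mixed difference} $a-b+c-e$. Suppose that $F$
satisfies~\eqref{eq:distortion} and is linear in the measure, as the quadtree
embeddings are. Let $\psi(n)$ be the average of
$\|F(\delta_x)-F(\delta_y)\|/n$ over $x,y\in\{0,1\}^d$ at distance $n$. In a
square of side $n$, the uniform measures on the two diagonals are at distance
$n$, so the mixed difference has norm at least $2n$.
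Averaging~\eqref{eq:hlawka} over squares gives $\psi(n)\ge\psi(2n)+\frac12$.
So a linear map has distortion $\Omega(\log d)$ even for $k=2$.

\paragraph{A nonlinear embedding.}
In Theorem~\ref{thm:upper}, each cell of the threshold tree records its mass
and the vector from the mean of its parent to its own mean. Summing these
vectors along a path recovers an atom, which shows that the map never
contracts. Moving mass across a cut costs about the distance to the other atoms
of the cell. The exponential clocks show that each of those atoms contributes
$O(1)$ to the expected stretch.

\paragraph{A constant gain for each atom.}
For Theorem~\ref{thm:lower}, freeze all atoms but one. We measure how fast $F$
changes, per unit of mass, when this atom moves in a random direction with
$\pm1$ entries. Now split the atom into two halves that zigzag around its path
at a much finer scale. In each coordinate the halves take turns to advance, so
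their trip costs no more than the original one. Whenever they meet in a
coordinate, a fresh coin decides which of them leads next.

The two halves have equal weight, so $F$ cannot tell them apart. Divide the
coordinates into two groups. Exchanging the leaders in the first group then
gives \emph{the same signature} as exchanging them in the second. This identity
forces a large mixed difference, without any linearity assumption.
By~\eqref{eq:hlawka}, motion within one of the groups is stretched by an
additive constant more than the original motion. By the triangle inequality,
one of the two halves inherits this stretch. We freeze the other half and
repeat. Since only one atom is split in each round, $k$ atoms pay for $k-1$
rounds.

\paragraph{The plane.}
Each round above divides the available coordinates by about four, so the plane
needs another argument. There we spread the moving atom over a small
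$m\times m$ grid and differentiate $F$ with respect to the weights. The
derivative is dominated by a combination of cuts of the grid. Cuts that cross
each row at most once are too inefficient to detect randomly signed dipoles
when $m\gg D^2$. The other cuts increase the horizontal stretch by a constant.
A round costs $O(D^4)$ atoms, and there can be only $O(D)$ rounds.

\paragraph{Outline.}
We prove the upper bound in \S\ref{sec:upper} and the matching lower bound in
\S\ref{sec:lower}. The plane is treated in \S\ref{sec:plane}, and powers below
one in \S\ref{sec:snow}.

\subsection{Further Related Work}

Threshold trees for clustering were introduced by Dasgupta et
al.~\cite{DFMR20}. Random cuts were proposed in~\cite{EMN22,GJPS21,MS21}, and
their ratio was shown to be $\Theta(\log k)$ in~\cite{GPSY23,MS23}. We take the
exponential clocks description from~\cite{GPSY23}, but we do not use any of
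these theorems.

Backurs et al.~\cite{BDI20} studied the coupling that a random tree induces.
Chen, Jayaram, Levi and Waingarten~\cite{CJLW22} analyzed it with
data-dependent edge lengths, namely the average distance between the points of
a cell and those of its parent. Our differences of means are a vector-valued
form of their idea. Their lengths depend on both inputs, while an embedding has
to treat each input separately. Jayaram, Waingarten and Zhang~\cite{JWZ24} used
such trees for data-dependent hashing of $k$-point sets, with approximation
$\widetilde O(\log k)$. Our lower bounds concern embeddings, and do not apply
to hashing or sketching.

Naor and Schechtman~\cite{NS07} gave the first superconstant lower bound in the
plane; see~\cite{GO26,GORY26} for recent progress on grids. Their proof reduces
to linear maps by differentiating in the space of all measures on a grid. We
use such a reduction in \S\ref{sec:plane}, where each grid point costs us one
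atom. Accumulating stretch over nested scales is familiar from diamond
graphs~\cite{NR03}. The use of monotone cuts for $L_1$ lower bounds goes back to
Cheeger and Kleiner~\cite{CK10} and Lee and Raghavendra~\cite{LR10}. The
configurations of our two halves resemble the branched sheets of Lee and
Sidiropoulos~\cite{LS11}.

\subsection{Preliminaries and Notation}\label{sec:prelim}

We write $\|\cdot\|_1$ for the norm of $\RR^d$ and $\|\cdot\|$ for that of the
target, which may be the $L_1$ space of any measure. The least distortion of a
metric space in such a target is the supremum of that of its finite subsets, by
the standard ultraproduct argument~\cite{BL00}. For $B\subseteq[d]$, we regard
$\RR^B$ as a coordinate subspace of $\RR^d$.

The definition of $W(\alpha,\beta)$ makes sense for any two finitely supported
nonnegative measures of equal mass. By Kantorovich--Rubinstein duality it is a
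norm of the difference, which we denote by $\|\alpha-\beta\|_W$. In particular,
$W(\rho+\alpha,\rho+\beta)=W(\alpha,\beta)$.

\emph{Speeds.} Let $f$ be a Lipschitz map from a convex open subset of $\RR^n$
to a normed space. Its \emph{speed} at $s$ in direction $v$ is
\[
  |\partial_vf|(s):=\limsup_{h\downarrow0}\frac{\|f(s+hv)-f(s)\|}{h}.
\]
This is a bounded Borel function of $s$. On every segment in the domain,
\begin{equation}\label{eq:length}
  \|f(s+hv)-f(s)\|\le\int_0^h|\partial_vf|(s+tv)\,dt .
\end{equation}
Short proofs of~\eqref{eq:hlawka} and~\eqref{eq:length} appear in
Appendix~\ref{app:prelim}. The lower bounds use two published results. The
second is needed only for the plane.

\begin{fact}[Metric Differentiation~\cite{Kir94}]\label{fact:kir}
For almost every $s$, the function $v\mapsto|\partial_vf|(s)$ is a seminorm,
and for all $v,v'$,
\[
  \lim_{h\downarrow0}\frac{\|f(s+hv)-f(s+hv')\|}{h}=|\partial_{v-v'}f|(s).
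\]
\end{fact}

\begin{fact}[\cite{BDK66}; see also~{\cite[Chapter~8]{BL00}}]\label{fact:bdk}
Let $N$ be a norm on a finite-dimensional space. Suppose that $N$ has negative
type: $\sum_{i,j}c_ic_jN(v_i-v_j)\le0$ for all finite families of vectors $v_i$
and reals $c_i$ with $\sum_ic_i=0$. Then
$N(v)=\int|\theta(v)|\,d\omega(\theta)$ for some finite measure $\omega$ on
linear functionals.
\end{fact}

\section{An Embedding via Exponential Clocks}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The embedding is defined on
all finitely supported probability measures and does not depend on $k$.

\subsection{The Random Thresholds Tree and Its Means}\label{sec:tree}

Let $\Pi$ be a Poisson process of unit intensity on
$[d]\times\RR\times(0,\infty)$. A point $(i,\theta,t)$ stands for the threshold
cut $x_i\le\theta$, arriving at time $t$. The first cut that separates $x$ from
$y$ arrives at an exponential time of rate $\|x-y\|_1$. On any finite set of
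centers, applying the cuts in order of arrival is the Random Thresholds
algorithm.

For $j\in\ZZ$, the cuts that arrive by time $2^j$ divide $\RR^d$ into boxes,
which we call the \emph{cells of level $j$}. We index them by $\ZZ^d$, giving
index $0$ to the cell of the origin. Each cell $v$ lies in a \emph{parent} cell
$v^\uparrow$ of the previous level. Almost surely, a given finite set lies in
one cell at all low enough levels, and its points lie in distinct cells at all
high enough levels.

Let $m(\mu)$ be the mean of $\mu$. If $\mu(v)>0$, let $m_v(\mu)$ be the mean of
$\mu$ conditioned on $v$, and put
\[
  a_v(\mu):=m_v(\mu)-m_{v^\uparrow}(\mu).
\]
If $\mu(v)=0$, put $a_v(\mu):=0$. Now define
\[
  F_\Pi(\mu):=\Big(m(\mu),\ \big(\one_{[0,\mu(v)]}\cdot a_v(\mu)\big)_v\Big).
\]
Here the first entry lies in $\ell_1^d$, the entry of each cell $v$ lies in
$L_1([0,1];\ell_1^d)$, and the norm is the sum of the norms of the entries.
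Finally, let $F(\mu)$ be the random variable $F_\Pi(\mu)$, with norm
$\EE\|F_\Pi(\mu)\|$. This is the norm of an $L_1$ space. It is finite by
Lemma~\ref{lem:move} below, because $F(\delta_0)=0$.

\begin{lemma}[No Contraction]\label{lem:nocontract}
Almost surely, $\|F_\Pi(\mu)-F_\Pi(\nu)\|\ge W(\mu,\nu)$.
\end{lemma}

\begin{proof}
Start at a level that separates all the points in the two supports, and go up
to a level at which they share one cell. In each cell, couple as much of the
remaining mass of $\mu$ and $\nu$ as possible. The resulting \emph{greedy
coupling} $\pi$ satisfies
\begin{equation}\label{eq:greedy}
  \pi(v\times v)=\min\{\mu(v),\nu(v)\}\qquad\text{for every cell }v .
\end{equation}
Each atom $x$ of $\mu$ is the telescoping sum $m(\mu)+\sum_{v\ni x}a_v(\mu)$,
and likewise for each atom $y$ of $\nu$. Therefore
\[
  \|x-y\|_1\le\|m(\mu)-m(\nu)\|_1
  +\sum_v\big\|\one[x\in v]\,a_v(\mu)-\one[y\in v]\,a_v(\nu)\big\|_1 .
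\]
Integrate against $\pi$. Suppose that $\mu(v)\ge\nu(v)$, the other case being
symmetric. By~\eqref{eq:greedy}, the term of $v$ becomes
$\nu(v)\|a_v(\mu)-a_v(\nu)\|_1+(\mu(v)-\nu(v))\|a_v(\mu)\|_1$. This is exactly
the distance between the entries of $v$ in $F_\Pi(\mu)$ and $F_\Pi(\nu)$.
\end{proof}

\subsection{Bounding the Expected Stretch}

\begin{lemma}[One Move]\label{lem:move}
Let $Z\subseteq\RR^d$ be finite, let $x,y\in Z$, and let $\rho$ be a
nonnegative measure on $Z$ of mass $1-\eta$, where $\eta>0$. Then
\[
  \EE\,\|F_\Pi(\rho+\eta\delta_x)-F_\Pi(\rho+\eta\delta_y)\|
  \le34\,|Z|\,\eta\,\|x-y\|_1 .
\]
\end{lemma}

\begin{proof}
The mean changes by $\eta\|x-y\|_1$. For each $j$, we bound the total change in
the entries of level $j+1$. Let $v$ be the cell of $x$ at that level, and let
$u=v^\uparrow$.

\emph{Case 1: $y\in v$.} No mass at level $j$ or $j+1$ changes, and the only
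means that move are $m_u$ and $m_v$. Each moves by $\eta(y-x)$ divided by the
mass of its cell. So the total change is at most $2\eta\|x-y\|_1$. It is zero
if $u\cap Z=v\cap Z$, and this equality fails for at most $|Z|-1$ values
of~$j$. Hence this case contributes at most $2(|Z|-1)\eta\|x-y\|_1$ in all.

\emph{Case 2: $y\notin v$.} We compare both measures with $\rho$, whose entries
are given by the same formulas. Let $r_j(x)$ be the largest distance from $x$
to a point of $Z\cap u$. Adding $\eta\delta_x$ to $\rho$ affects only the
children of $u$. Write $m$ and $m'$ for means before and after the addition.
The change is at most
\[
  \rho(u)\|m'_u-m_u\|_1+\rho(v)\|m'_v-m_v\|_1+\eta\|m'_v-m'_u\|_1 ,
\]
where terms with zero mass are omitted. All these means lie within $r_j(x)$ of
$x$. Moreover $m'_u-m_u=\eta(x-m_u)/(\rho(u)+\eta)$, and similarly for $v$. So
the three terms sum to at most $4\eta r_j(x)$. In the same way, adding
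$\eta\delta_y$ to $\rho$ costs at most $4\eta r_j(y)$.

Fix $p\in Z\setminus\{x\}$ and let $b=\|x-p\|_1$. The probability that $p\in u$
is $e^{-2^jb}$. Conditioning on this event only removes a region from the
Poisson process. So the conditional probability that $y\notin v$ is at most
$2^{j+1}\|x-y\|_1$. Also,
\[
  \sum_{j\in\ZZ}2^jb\,e^{-2^jb}
  \le2\sum_{j\in\ZZ}\int_{2^{j-1}}^{2^j}b\,e^{-tb}\,dt=2 .
\]
Bounding the maximum in $r_j(x)$ by a sum over $p$, we get
\[
  \sum_j\EE\big[\one[y\notin v]\,r_j(x)\big]\le4(|Z|-1)\|x-y\|_1 .
\]
The same bound holds for $r_j(y)$. So Case~2 contributes at most
$32(|Z|-1)\eta\|x-y\|_1$ in expectation. Adding the three contributions proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Z$ be the union of the supports of $\mu,\nu\in\cP_k^d$, so that
$|Z|\le2k$. Carry out an optimal coupling one pair $(x,y)$ at a time. All the
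intermediate measures are supported on $Z$. Lemma~\ref{lem:move} and the
triangle inequality give $\|F(\mu)-F(\nu)\|\le68k\,W(\mu,\nu)$.
Lemma~\ref{lem:nocontract} gives the other half of~\eqref{eq:distortion}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Throughout this section, $F$ is a map
that satisfies~\eqref{eq:distortion} on the measures~\eqref{eq:geometric}.

\subsection{Probes and Their Diagonal Speed}

\begin{defn}[Probe]
Let $0\le r\le k-1$ and $B\subseteq[d]$. An \emph{$r$-probe on $B$} is a map on
$\RR^B$ of the form
\[
  f(s)=\frac1\eta\,F(\rho+\eta\,\delta_{o+s}),
  \qquad\text{where}\quad
  \eta=2^{-(k-1-r)},\quad\rho=\sum_{i=1}^{k-1-r}2^{-i}\delta_{x_i},
\]
and $o$ and the $x_i$ are arbitrary points of $\RR^d$.
\end{defn}

The measure $\rho+\eta\delta_{o+s}$ has the form~\eqref{eq:geometric}, with the
last $r+1$ points equal. Thus $r$ is the number of times that we may still
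halve the moving atom. Every probe is $D$-Lipschitz and does not contract
distances.

For a Lipschitz map $g$ on $\RR^B$ and a set $C\subseteq B$, define the
\emph{diagonal speed}
\[
  \Phi_Cg(s):=\EE_{v\in\{\pm1\}^C}\,|\partial_vg|(s),
\]
where $v$ is uniform on $\{\pm1\}^C$ and zero outside $C$. In particular
$\Phi_\emptyset g=0$. We show that each spare atom lowers the possible diagonal
speed of a probe.

\begin{prop}[Main Estimate]\label{prop:main}
Every $r$-probe $f$ on $B$ satisfies, almost everywhere,
\[
  \Phi_Bf\le\Big(D-\frac r{24}\Big)|B|+\frac{4^r-1}{72}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The map $f(s)=F(\delta_s)$ is a $(k-1)$-probe on $[d]$. It does not contract,
so $\Phi_{[d]}f\ge d$ everywhere. For $d\ge4^{k-1}$,
Proposition~\ref{prop:main} gives
\[
  D\ge1+\frac{k-1}{24}-\frac{4^{k-1}-1}{72d}\ge\frac k{24}. \qedhere
\]
\end{proof}

We prove the proposition by induction on $r$. For $r=0$ it is the Lipschitz
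bound, and for $B=\emptyset$ it is trivial. Assume that it holds for some
$r\le k-2$, and put
\[
  \lambda:=D-\frac r{24},\qquad\beta:=\frac{4^r-1}{72}.
\]
Fix an $(r+1)$-probe $f(s)=\eta^{-1}F(\rho+\eta\delta_{o+s})$ on a set $B$ of
size $n\ge1$. Since $4\beta+\frac1{24}=(4^{r+1}-1)/72$, our goal is to show
that
\begin{equation}\label{eq:goal}
  \Phi_Bf\le K:=\lambda n+4\beta-\frac{n-1}{24}\qquad\text{almost everywhere.}
\end{equation}

\subsection{Splitting the Moving Atom}

Fix $\eps>0$, and let $z=(z_{j,\ell})_{j\in B,\,\ell\in\ZZ}$ be independent
uniform signs. On a bounded region, only finitely many of them will matter.
Define the \emph{zigzag} $w^z:\RR^B\to\RR^B$ by
\[
  w^z_j(s):=z_{j,\lfloor s_j/\eps\rfloor}\cdot\operatorname{dist}(s_j,\eps\ZZ).
\]
Its $j$-th coordinate is a continuous function of $s_j$ alone, with slope
$\pm1$ between consecutive multiples of $\eps/2$. Let
\[
  g_z(s):=\frac1\eta\,F\Big(\rho+\frac\eta2\,\delta_{o+s+w^z(s)}
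  +\frac\eta2\,\delta_{o+s-w^z(s)}\Big).
\]
The argument of $F$ again has the form~\eqref{eq:geometric}. The two functions
$s_j\pm w^z_j(s)$ are nondecreasing in $s_j$ and sum to $2s_j$, so $g_z$ is
$D$-Lipschitz. Moreover,
\begin{equation}\label{eq:close}
  \|g_z(s)-f(s)\|\le D\,\|w^z(s)\|_1\le Dn\eps/2 .
\end{equation}

In each coordinate only one of the two halves moves at a time. This lets us
apply the induction hypothesis to $g_z$.

\begin{lemma}[Freezing One Half]\label{lem:freeze}
For every $z$ and every $C\subseteq B$, we have
$\Phi_Cg_z\le\lambda|C|+2\beta$ almost everywhere.
\end{lemma}

\begin{proof}
Fix an open cube $R$ of the grid $(\eps/2)\ZZ^B$. Let $C^+$ and $C^-$ be the
sets of $j\in C$ for which $w^z_j$ has slope $+1$ and $-1$ on $R$,
respectively.

Take $s\in R$ and $u\in\RR^{C^+}$ with $s+u\in R$. When we pass from $s$ to
$s+u$, the first half moves by $2u$ and the second stays where it is. Hence
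$g_z(s+u)=\frac12\tilde f(2u)$, where
\[
  \tilde f(u):=\frac2\eta\,F\Big(\rho+\frac\eta2\,\delta_{o+s-w^z(s)}
  +\frac\eta2\,\delta_{o+s+w^z(s)+u}\Big)
\]
is an $r$-probe on $C^+$. Thus $\Phi_{C^+}g_z(s+u)=\Phi_{C^+}\tilde f(2u)$. By
the induction hypothesis, $\Phi_{C^+}g_z\le\lambda|C^+|+\beta$ at almost every
point of every slice of $R$ parallel to $\RR^{C^+}$. By Fubini's theorem, this
holds almost everywhere in $R$. Exchanging the roles of the halves gives
$\Phi_{C^-}g_z\le\lambda|C^-|+\beta$ almost everywhere in $R$.

Wherever the speed of $g_z$ is a seminorm, we have
$\Phi_Cg_z\le\Phi_{C^+}g_z+\Phi_{C^-}g_z$. By Fact~\ref{fact:kir}, this is the
case almost everywhere.
\end{proof}

\subsection{Exchanging the Halves}

Partition $B$ into $B_1$ and $B_2$, with $|B_1|=\lfloor n/2\rfloor$. For a
vector $v\in\RR^B$, let $v_1\in\RR^{B_1}$ and $v_2\in\RR^{B_2}$ denote its two
parts, so that $v=v_1+v_2$. For $v\in\{\pm1\}^B$, consider the mixed difference
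\[
  M_z(s,v):=g_z(s)-g_z(s+\eps v_1)+g_z(s+\eps v)-g_z(s+\eps v_2).
\]
Also let
\[
  q(s):=\min_{i\in\{1,2\}}\ \sum_{j\in B_i}\operatorname{dist}(s_j,\eps\ZZ).
\]
The next lemma is the source of the gain.

\begin{lemma}[Large Mixed Differences]\label{lem:twist}
For all $s\in\RR^B$ and $v\in\{\pm1\}^B$, we have $\EE_z\|M_z(s,v)\|\ge q(s)$.
\end{lemma}

\begin{proof}
Fix $s$ and $v$, and write $M_z=M_z(s,v)$. For $i\in\{1,2\}$, let $T_i$ flip
the signs $z_{j,\lfloor s_j/\eps\rfloor}$ with $j\in B_i$. These two maps
commute and preserve the distribution of $z$.

The value $g_z(s')$ depends only on the signs $z_{j,\lfloor s'_j/\eps\rfloor}$.
A step of $\pm\eps$ in coordinate $j$ changes the second index by one. So
$g_z(s+\eps v_1)$ is invariant under $T_1$, $g_z(s+\eps v_2)$ is invariant
under $T_2$, and $g_z(s+\eps v)$ is invariant under both. These three terms
therefore cancel in the alternating sum, and
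\[
  M_z-M_{T_1z}-M_{T_2z}+M_{T_1T_2z}
  =g_z(s)-g_{T_1z}(s)-g_{T_2z}(s)+g_{T_1T_2z}(s).
\]
Applying both flips replaces $w:=w^z(s)$ by $-w$. This exchanges two atoms of
equal weight, and leaves the measure unchanged. Hence $g_{T_1T_2z}(s)=g_z(s)$
and $g_{T_2z}(s)=g_{T_1z}(s)$, so
\begin{equation}\label{eq:twist}
  M_z-M_{T_1z}-M_{T_2z}+M_{T_1T_2z}=2\big(g_z(s)-g_{T_1z}(s)\big).
\end{equation}

Relative to $o+s$, the halves are at $\pm(w_1+w_2)$ for $z$, and at
$\pm(-w_1+w_2)$ for $T_1z$. The two ways of matching them cost
$2\eta\|w_1\|_1$ and $2\eta\|w_2\|_1$. So the two measures are at distance
$2\eta\,q(s)$. As $F$ does not contract, the right side of~\eqref{eq:twist} has
norm at least $4q(s)$. The four terms on the left have the same expected norm,
and the lemma follows.
\end{proof}

The function $q$ has period $\eps$ in each coordinate. If $s$ is uniform over a
period, the numbers $\operatorname{dist}(s_j,\eps\ZZ)$ are independent and
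uniform on $[0,\eps/2]$. The minimum of two of them has mean $\eps/6$. Pair
each element of $B_1$ with a different element of $B_2$. Then $q(s)$ is at
least the sum of the minima of the pairs, so
\begin{equation}\label{eq:qmean}
  \text{the average of $q$ over a period is at least }
  \Big\lfloor\frac n2\Big\rfloor\frac\eps6\ge\frac{(n-1)\eps}{12}.
\end{equation}

\subsection{Completing the Induction}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
It remains to prove~\eqref{eq:goal}. Fix a cube $Q\subseteq\RR^B$ and a large
integer $L$. Put $h=1/L$ and $\eps=1/L^2$. The constants in $O(\cdot)$ may
depend on $D$, $n$ and $Q$, but not on $L$. We will use the following remark
three times: if a function is bounded by $Dn$, then translating $Q$ by a vector
$a$ changes its average over $Q$ by $O(\|a\|_\infty)$.

For $u\in\{0,\pm1\}^B$, let
\[
  A(u):=\EE_z\avg_{s\in Q}\frac{\|g_z(s+\eps u)-g_z(s)\|}{\eps}.
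\]
By~\eqref{eq:length} and the remark,
$A(u)\le\EE_z\avg_Q|\partial_ug_z|+O(\eps)$. Let $v$ be uniform on
$\{\pm1\}^B$. Lemma~\ref{lem:freeze} gives
\begin{equation}\label{eq:sides}
  \EE_vA(v_i)\le\lambda|B_i|+2\beta+O(\eps)\qquad(i=1,2).
\end{equation}

Apply~\eqref{eq:hlawka} to the images under $g_z$ of the points $s$,
$s+\eps v_1$, $s+\eps v$ and $s+\eps v_2$. Two sides of this quadrilateral have
direction $v_1$, and two have direction $v_2$. Its diagonals have directions
$v_1+v_2$ and $v_1-v_2$. Divide by $\eps$ and average over $z$ and $s\in Q$. By
Lemma~\ref{lem:twist} and the remark,
\[
  \frac1\eps\avg_Qq+A(v_1+v_2)+A(v_1-v_2)\le2A(v_1)+2A(v_2)+O(\eps).
\]
Whole periods cover all but an $O(\eps)$ fraction of $Q$. So
by~\eqref{eq:qmean}, the first term is at least $(n-1)/12-O(\eps)$. Both
$v_1+v_2$ and $v_1-v_2$ are uniform on $\{\pm1\}^B$. Taking the expectation
over $v$ and using~\eqref{eq:sides}, we obtain
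\begin{equation}\label{eq:diag}
  \EE_vA(v)\le\lambda n+4\beta-\frac{n-1}{24}+O(\eps)=K+O(\eps).
\end{equation}

We now return from $g_z$ to $f$. A step of size $h$ consists of $L$ steps of
size $\eps$, and the error~\eqref{eq:close} is paid only at its two ends:
\[
  \|f(s+hv)-f(s)\|\le Dn\eps
  +\sum_{i=0}^{L-1}\big\|g_z(s+(i+1)\eps v)-g_z(s+i\eps v)\big\| .
\]
Divide by $h$ and average over $z$, $v$ and $s\in Q$. By~\eqref{eq:diag} and
the remark,
\[
  \EE_v\avg_{s\in Q}\frac{\|f(s+hv)-f(s)\|}{h}\le K+O(1/L).
\]
Let $L\to\infty$. By Fact~\ref{fact:kir} and dominated convergence, the left
side tends to $\avg_Q\Phi_Bf$. So this average is at most $K$ for every cube
$Q$. The Lebesgue differentiation theorem now gives~\eqref{eq:goal}.
\end{proof}

\section{Signatures in the Plane}\label{sec:plane}

In this section $F$ satisfies~\eqref{eq:distortion} on $\cP_k^2$. For
$2\le n\le k$, define the \emph{horizontal stretch}
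\[
  \Lambda(n):=\sup
  \frac{\|F(\rho+\eta\delta_b)-F(\rho+\eta\delta_a)\|}{\eta\,\|b-a\|_1}.
\]
The supremum is over $\eta\in(0,1]$, distinct points $a,b$ on a horizontal
line, and nonnegative measures $\rho$ of mass $1-\eta$ such that
$|\operatorname{supp}\rho\cup\{a,b\}|\le n$. Clearly $1\le\Lambda(n)\le D$. We
show that $\Lambda$ grows by a constant whenever $n$ grows by $O(D^4)$.

\subsection{An Inequality on the Grid}

Let $m=6\lceil288D^2\rceil$ and $\Gamma=\{0,\dots,m\}\times\{1,\dots,m\}$. This
grid has $m$ rows, $m^2$ horizontal edges, and at most $2m^2$ edges in all. Let
$V$ be the space of signed measures on $\Gamma$ of total mass zero. The element
\[
  \tau:=\sum_{i=1}^m\big(\delta_{(m,i)}-\delta_{(0,i)}\big)\in V
\]
carries one unit of mass across each row. Any norm of $\tau$ is at most the sum
of the norms of the horizontal edges. The following lemma, proved in
Appendix~\ref{app:plane}, gives a gap in this inequality.

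\begin{lemma}[Grid Lemma]\label{lem:grid}
Let $N$ be a norm of negative type on $V$, with
$\|\sigma\|_W\le N(\sigma)\le D\|\sigma\|_W$ for all $\sigma\in V$. Then
\[
  \sum_{\text{horizontal edges }pq}N(\delta_q-\delta_p)\ge N(\tau)+\frac{m^2}{24}.
\]
\end{lemma}

\subsection{The Growth of the Horizontal Stretch}

\begin{lemma}[One Round]\label{lem:round}
If $n\ge2$ and $n+|\Gamma|\le k$, then
$\Lambda(n+|\Gamma|)\ge\Lambda(n)+\frac1{24}$.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. Choose $\rho,\eta,a,b$ whose ratio is at least
$\Lambda(n)-\gamma$, with $a$ to the left of $b$. Let $\ell=\|b-a\|_1$, take an
integer $J>2D/\gamma$, and put $h=\ell/(Jm)$. For $0\le i\le J$, let
\[
  \kappa_i:=\frac\eta m\sum_{j=1}^m\delta_{a+h\cdot(im,\,j)}
\]
be a vertical column of $m$ atoms. Both $W(\kappa_0,\eta\delta_a)$ and
$W(\kappa_J,\eta\delta_b)$ are at most $\eta mh=\eta\ell/J$. By the triangle
inequality,
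\[
  \sum_{i=0}^{J-1}\|F(\rho+\kappa_{i+1})-F(\rho+\kappa_i)\|
  \ge\Big(\Lambda(n)-\gamma-\frac{2D}J\Big)\eta\ell .
\]
So for some $i$, the corresponding term exceeds
$(\Lambda(n)-2\gamma)\,\eta mh$.

Place a copy of $\Gamma$ between these two columns, by the map
$p\mapsto a+h\cdot((im,0)+p)$. Let $\Sigma$ be the simplex of nonnegative
measures on $\Gamma$ of mass $\eta$. For $u\in\Sigma$, let $\hat u$ be its
image on the copy, and define
\[
  f(u):=F(\rho+\hat u)/h .
\]
These measures have at most $n+|\Gamma|$ atoms, and
\begin{equation}\label{eq:simplex}
  \|u-u'\|_W\le\|f(u)-f(u')\|\le D\|u-u'\|_W .
\end{equation}
By the choice of $i$, the inequality
\begin{equation}\label{eq:window}
  \|f(u+t\tau)-f(u)\|>(\Lambda(n)-2\gamma)\,t\,m^2
\end{equation}
holds for $t=\eta/m$ and the $u$ with $\hat u=\kappa_i$.

Shrink the segment from $u$ to $u+t\tau$ slightly towards the barycenter of
$\Sigma$. It now lies in the relative interior of $\Sigma$. By continuity,
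\eqref{eq:window} holds for the new segment and for all its small translates by
elements of $V$. By Fubini's theorem, there is such a translate on which
Fact~\ref{fact:kir} applies at almost every point. By~\eqref{eq:length}, at one
of these points $u^*$ the seminorm $N(\sigma):=|\partial_\sigma f|(u^*)$
satisfies
\[
  N(\tau)>(\Lambda(n)-2\gamma)\,m^2 .
\]

By~\eqref{eq:simplex}, $\|\sigma\|_W\le N(\sigma)\le D\|\sigma\|_W$. By
Fact~\ref{fact:kir}, $N(\sigma-\sigma')$ is a pointwise limit of $L_1$
distances. These have negative type, so $N$ does too. Finally, let $pq$ be a
horizontal edge. Moving from $u^*$ in direction $\delta_q-\delta_p$ is a
horizontal move involving at most $n+|\Gamma|$ points, so
$N(\delta_q-\delta_p)\le\Lambda(n+|\Gamma|)$. Lemma~\ref{lem:grid} now gives
\[
  m^2\Lambda(n+|\Gamma|)\ge(\Lambda(n)-2\gamma)\,m^2+m^2/24 .
\]
Letting $\gamma\to0$ finishes the proof.
\end{proof}

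\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Assume that $k\ge2$, and apply Lemma~\ref{lem:round}
$R=\lfloor(k-2)/|\Gamma|\rfloor$ times, starting at $n=2$. This gives
$D\ge1+R/24$, so $R+1\le24D$. Hence $k-2<24D\,|\Gamma|=O(D^5)$.
\end{proof}

\section{Powers Below One}\label{sec:snow}

For Theorem~\ref{thm:snow} we return to the cells of \S\ref{sec:tree}, but we
give them fixed weights as in~\cite{AIK08}. The resulting stretch has infinite
mean. As in~\cite{BI14}, passing to a power below one controls its tail.

\begin{proof}[Proof of Theorem~\ref{thm:snow}]
Let $p=1-\eps$, and consider the random $\ell_1$ metric
\[
  T(\mu,\nu):=\sum_{j\in\ZZ}2^{-j}\sum_{v\text{ of level }j}|\mu(v)-\nu(v)| .
\]
It is almost surely finite. On a finite set, the $p$-th power of an $\ell_1$
metric is again an $\ell_1$ metric. Indeed, $t^p$ is a constant multiple of
$\int_0^\infty(1-e^{-st})s^{-1-p}\,ds$, and $1-e^{-s\|a-b\|_1}$ is the
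probability that the threshold cuts up to time $s$ separate $a$ from $b$. So it
suffices to compare $\EE\,T(\mu,\nu)^p$ with $W(\mu,\nu)^p$.

Distinct points $x,y$ are first separated at time $E_{xy}/\|x-y\|_1$, where
$E_{xy}$ is a standard exponential variable. Summing a geometric series gives
\begin{equation}\label{eq:treedist}
  \frac{2\|x-y\|_1}{E_{xy}}\le T(\delta_x,\delta_y)\le\frac{4\|x-y\|_1}{E_{xy}} .
\end{equation}
Every coupling $\pi$ satisfies
$T(\mu,\nu)\le\sum_{x,y}\pi(x,y)\,T(\delta_x,\delta_y)$. By~\eqref{eq:greedy},
equality holds for the greedy coupling. Write $T=T(\mu,\nu)$ and
$W=W(\mu,\nu)$, and assume that $W>0$.

There are at most $k^2$ pairs of an atom of $\mu$ and a different atom of
$\nu$. With probability at least $\frac12$, all of them have
$E_{xy}\le\ln(2k^2)$. Applying~\eqref{eq:treedist} to the greedy coupling, we
get
\[
  \EE\,T^p\ge\frac12\Big(\frac{2W}{\ln(2k^2)}\Big)^p .
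\]

Applying~\eqref{eq:treedist} to an optimal coupling gives $T\le4WX$, where $X$
is a fixed convex combination of at most $k^2$ variables $1/E_{xy}$. Let
$U=(k^2/\eps)^{1/\eps}$. A standard exponential variable $E$ has density at
most one, so
\[
  \EE\big[E^{-1}\,\one[E\ge1/U]\big]\le1+\ln U,
  \qquad
  \EE\big[E^{-p}\,\one[E<1/U]\big]\le\frac{U^{-\eps}}\eps=\frac1{k^2}.
\]
Split each term of $X$ according to these two events. Use Jensen's inequality
on the sum of the first parts, and subadditivity of $t^p$ on the rest. This
gives $\EE X^p\le(1+\ln U)^p+1$. Hence
\[
  \EE\,T^p\le(4W)^p\Big(2+\frac1\eps\ln\frac{k^2}\eps\Big),
\]
and the ratio of the two bounds is $O(\eps^{-1}\log k\,\log(k/\eps))$.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of~\eqref{eq:hlawka}]
First let $a,b,c,e\in\{0,1\}$. If they are all equal, both sides vanish.
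Otherwise the left side is $2$, and the right side is $2$ or $4$. For real
numbers, apply this case to $\one[a>t],\dots,\one[e>t]$ and integrate over $t$.
The six pairwise terms integrate to the corresponding distances, and the mixed
term integrates to at least $|a-b+c-e|$. For functions in $L_1$, integrate the
pointwise inequality.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:length}]
The real function $t\mapsto\|f(s+tv)-f(s)\|$ is Lipschitz, so it is the
integral of its derivative. By the triangle inequality, this derivative is at
most $|\partial_vf|(s+tv)$ wherever it exists.
\end{proof}

\section{Proofs from Section~\ref{sec:plane}}\label{app:plane}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
By Fact~\ref{fact:bdk},
$N(\sigma)=\int|\sum_p\sigma(p)\theta(p)|\,d\omega(\theta)$ for a measure
$\omega$ on functions $\theta:\Gamma\to\RR$. For a nonempty proper subset $S$
of $\Gamma$, let $c_S$ be the $\omega$-integral of the length of the interval
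$\{t:\{\theta>t\}=S\}$. Decomposing each $\theta$ into its level sets gives
\begin{equation}\label{eq:cuts}
  N(\delta_q-\delta_p)=\sum_Sc_S\,|\one_S(q)-\one_S(p)|,
  \qquad
  N(\sigma)\le\sum_Sc_S\,|\sigma(S)|\quad(\sigma\in V).
\end{equation}

Call a horizontal edge \emph{marked} if it joins columns $j$ and $j+1$ for an
even $j$ with $m/3\le j<2m/3$. There are $m^2/6$ marked edges, and no two share
an endpoint. Let $P(S)$, $H(S)$ and $Y(S)$ be the numbers of edges, horizontal
edges and marked edges cut by $S$, respectively. Put $X(S):=H(S)-|\tau(S)|$. A
row that is not cut contributes nothing to $\tau(S)$, and any other row
contributes at most one in absolute value. So $X(S)$ is at least the sum, over
the rows that are cut, of the number of cut edges in the row minus one. In
particular $X(S)\ge0$. We claim that
\begin{equation}\label{eq:onecut}
  \sqrt{Y(S)}\le2X(S)+\sqrt{3/m}\;P(S).
\end{equation}

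Suppose first that every row containing a cut marked edge is cut at least
twice. Then $Y(S)\le2X(S)$, and~\eqref{eq:onecut} follows because $Y(S)$ is an
integer.

Otherwise some row is cut exactly once, at a marked edge. This row has at least
$m/3$ vertices in $S$ and at least $m/3$ outside $S$. If every row is cut, then
$P(S)\ge m$. If some row is not cut, then it differs from our row in at least
$m/3$ columns, and each of those columns contains a cut vertical edge. In both
cases $P(S)\ge m/3$. Hence $\sqrt{Y(S)}\le\sqrt{P(S)}\le\sqrt{3/m}\,P(S)$,
which proves~\eqref{eq:onecut}.

Now let $\sigma=\sum_{pq\text{ marked}}\pm(\delta_q-\delta_p)$, with
independent uniform signs. Its positive and negative parts have mass $m^2/6$
and lie on disjoint sets of lattice points, so $\|\sigma\|_W\ge m^2/6$. On the
other hand, $\EE|\sigma(S)|\le\sqrt{Y(S)}$ by Cauchy--Schwarz. Also,
\eqref{eq:cuts} gives $\sum_Sc_SP(S)\le2m^2D$. Therefore
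\[
  \frac{m^2}6\le\EE N(\sigma)\le\sum_Sc_S\sqrt{Y(S)}
  \le2\sum_Sc_SX(S)+2m^2D\sqrt{3/m}.
\]
Since $m\ge1728D^2$, the last term is at most $m^2/12$. So
$\sum_Sc_SX(S)\ge m^2/24$. Using~\eqref{eq:cuts} once more,
\[
  \sum_{\text{horizontal edges }pq}N(\delta_q-\delta_p)
  =\sum_Sc_S|\tau(S)|+\sum_Sc_SX(S)\ge N(\tau)+\frac{m^2}{24}. \qedhere
\]
\end{proof}

\end{document}
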